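# One Eigenvalue Determines the Optimal Value Gap in Offline Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Direct Preference Optimization (rDPO) learns a policy whose expected reward is within $O(\kappa_{\max}/\beta)$ of that of the oracle policy at temperature $\beta$, where $\kappa_{\max}$ is a confidence radius. With $N$ comparisons spread evenly over $A$ responses, this value gap is of order $A/(\beta\sqrt N)$. We reduce it to $O(\log(1/\delta)/(\beta\lambda))$ with probability $1-\delta$, where $\lambda$ is the spectral gap of the comparison graph relative to the oracle policy. In the balanced case $\lambda$ is of order $N$, so the gap decays as $1/N$ and does not grow with $A$. For $\beta\le1$, the bound holds on every graph whose effective resistances are below $\beta^2$, up to logarithms and a factor depending on the reward range. The learned policy stays close to the oracle on every response. We prove a matching lower bound for every such graph and every reference policy, and we determine the exact asymptotic minimax constant.

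## 1 Introduction

Language models are commonly aligned on a fixed set of pairwise preferences, either through a learned reward (Christiano et al., 2017) or by Direct Preference Optimization (DPO) (Rafailov et al., 2023). Both methods aim at the oracle policy, which maximizes the true reward minus a KL penalty. A basic question is how much expected reward is lost by learning this policy from finitely many comparisons.

The rDPO paper (Anonymous, n.d.) bounds this value gap through the comparison graph. Its main result, Theorem 6 there, gives a gap of $O(\kappa_{\max}/\beta)$ with high probability. The radius $\kappa_{\max}$ decays as $N^{-1/2}$ and carries a factor $\sqrt A$ from a confidence ellipsoid. Recent entrywise bounds can remove most of that factor, but the rate remains $N^{-1/2}$.

**Our approach.** We reweight the DPO policy by a small, clipped factor in favor of responses with higher estimated reward. The gain is quadratic in the spread of the rewards, while the loss from noise is linear in it, so only a second-order term survives. That term involves the estimation error in just one fixed direction. We then construct a reward estimate whose error in a fixed direction carries no dimension factor, even on sparse graphs. This gives three results:

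1. a finite-sample value gap of order $\log(1/\delta)/(\beta\lambda)$, with a universal constant (Theorem 4);
2. a matching lower bound, graph by graph and for each reference policy (Theorem 5);
3. the exact limit of the minimax gap (Theorem 6).

## 2 Related Work

**Offline RLHF and Pessimism.** Pessimistic methods compete with covered policies at rate $N^{-1/2}$ (Zhu et al., 2023). Exponential rates are known for selecting the best response, but they depend on the reward separation (Chen and Tan, 2024; Kang, 2026). Our bounds need no separation. The quantity $1/\lambda$ is a relative condition number, a familiar measure of coverage (Uehara and Sun, 2021).

**Fast Rates for the Regularized Objective.** Zhao et al. (2025) obtain a $1/N$ rate for the *KL-regularized* objective under single-policy coverage. For bandits with reward feedback and concentrability $C^*$, Ji et al. (2026) show that the large-sample rate is $\tilde\Theta(AC^*/(\beta N))$. For comparison designs, Han et al. (2026) prove upper and lower bounds given by a trace. In the tabular case, that trace is comparable to the sum of the eigenvalues of which $1/\lambda$ is the largest.

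These results concern a different loss. Through Pinsker's inequality they give only $N^{-1/2}$ for the value gap. We show that the value gap has rate $1/N$ and depends on the largest eigenvalue alone.

**Estimation on Comparison Graphs.** Shah et al. (2016) bound the Bradley–Terry error in the Laplacian norm, and Chen (2023) relates entrywise errors to effective resistances. Yang and Ma (2026) bound the entrywise error of the maximum likelihood estimator (MLE) by order $\log^{3/2}A/\sqrt{\lambda_2}$, where $\lambda_2$ is the algebraic connectivity. Used in the rDPO analysis, this gives a gap of $\tilde O(\sqrt{A/N}/\beta)$ on balanced designs.

Our estimator adapts the classical coefficient-ratio estimator for power series distributions (Roy and Mitra, 1957). The coefficients here count graph orientations, which Isaev et al. (2020) study in connection with the Bradley–Terry model.

## 3 Preliminaries

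### 3.1 Setup and Notations

All statements concern one prompt, which we drop from the notation. There are $A\ge2$ actions and a reference policy $\pi_{\rm ref}$ with full support. The reward lies in
$$\Theta=\{r\in\mathbb R^A:\ \mathbf 1^\top r=0,\ \|r\|_\infty\le B\},\qquad B\ge1 .$$
For $j=1,\dots,N$, a fixed pair $(a_j,a_j')$ is compared. Let $\delta_a$ be the indicator vector of $a$, and let $x_j=\delta_{a_j}-\delta_{a_j'}$. The outcomes $y_j\in\{0,1\}$ are independent with means $p_j=\sigma(x_j^\top r)$, where $\sigma$ is the logistic function. We write $q_j=1-p_j$. The comparison graph is connected.

**Notations.** The Laplacian and the Fisher information are
$$L=\sum_j x_jx_j^\top,\qquad F_r=\sum_j p_jq_j\,x_jx_j^\top .$$
They satisfy $e^{-2B}L/4\preceq F_r\preceq F_0=L/4$. Write $\|v\|_H^2=v^\top Hv$. The largest effective resistance is
$$R=\max_{a,b}\|\delta_a-\delta_b\|_{L^\dagger}^2\le 2/\lambda_2(L).$$
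The number $\bar R=4e^{2B}R$ bounds all effective resistances of $F_r$. The letters $c,C$, with or without subscripts, denote positive universal constants.

### 3.2 DPO and Robust DPO

The oracle policy is $\pi^*(a)\propto\pi_{\rm ref}(a)e^{r_a/\beta}$. With $J(\pi)=\sum_a\pi(a)r_a$, the value gap is
$$\operatorname{Gap}(\pi)=J(\pi^*)-J(\pi).$$
Tabular DPO substitutes the MLE for $r$ in $\pi^*$. Robust DPO first subtracts confidence radii $\kappa(a)$, the largest of which satisfies
$$\kappa_{\max}^2\asymp e^{4B}\,(A+\log(1/\delta))\,R .$$
Its bound $\operatorname{Gap}=O(B\kappa_{\max}/\beta)$ is informative when $\kappa_{\max}\lesssim\beta$.

A faster rate requires a different policy. Take two actions, a uniform reference and a fixed reward difference $d>0$. The two radii are equal, so rDPO has gap $d\,[\sigma(d/\beta)-\sigma(\hat d/\beta)]$, where $\hat d$ is the MLE. By the delta method, $\sqrt N\operatorname{Gap}$ has a nondegenerate centered normal limit. This also shows that the inequality $0\le\operatorname{Gap}$ stated in the rDPO theorem does not hold in general. We study the upper bound.

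## 4 Clipped DPO for Offline Learning

### 4.1 Clipped Reweighting

Fix a reward estimate $\hat r$, a number $m\ge2/\beta$ and a width $\tau>0$. Put $t=m-1/\beta$, so that $t\ge m/2$. Starting from the plug-in policy $\bar\pi\propto\pi_{\rm ref}e^{\hat r/\beta}$, define
$$\hat\pi(a)=\bar\pi(a)\exp\big(\operatorname{clip}(t\hat r_a-b)\big).\tag{1}$$
Here $\operatorname{clip}$ is the projection onto $[-10\tau,10\tau]$, and the scalar $b$ makes $\hat\pi$ sum to one. Such a $b$ exists by continuity.

To analyze (1), let $\bar r_a=r_a-J(\pi^*)$ and $\|u\|_*^2=\sum_a u_a^2/\pi^*(a)$. Define the deterministic vector
$$u_a=\pi^*(a)\,\bar r_a\,e^{t\bar r_a}\,\mathbb I\big[\,t|\bar r_a|\le3\tau\,\big].\tag{2}$$

**Lemma 1 (Reduction to one direction).** *Let $\tau\le1/100$. Suppose that $\hat r=r+m^{-1}\log\Lambda$ up to an additive constant, where $\Lambda\in(0,\infty)^A$ and $\|\log\Lambda\|_\infty\le\tau$. Then $\|\log(\hat\pi/\pi^*)\|_\infty\le11\tau$. If the vector (2) also satisfies*
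$$|\langle u,\Lambda-\mathbf 1\rangle|\le\varepsilon\|u\|_*+\tau|\mathbf 1^\top u|,\tag{3}$$
*then $\operatorname{Gap}(\hat\pi)\le3\varepsilon^2/m$.*

This lemma already squares the radius in the rDPO bound. Suppose that $\|\hat r-r\|_\infty\le\kappa_{\max}\le\beta/200$, and take $m=2/\beta$ and $\tau=2\kappa_{\max}/\beta$. Since $\|u\|_1\le\|u\|_*$, condition (3) holds with $\varepsilon=2\tau$. Hence $\operatorname{Gap}(\hat\pi)\le24\kappa_{\max}^2/\beta$.

To go further, the errors must cancel in (3). This calls for an estimate whose multiplicative errors $\Lambda_a$ are almost unbiased.

### 4.2 Count Ratios and Directional Concentration

Let $W\in\mathbb Z^A$ record the number of wins of each action. Let $M(w)$ be the number of outcome vectors in $\{0,1\}^N$ whose win counts equal $w$. Fix any action $o$, take $m=\lceil2/\beta\rceil$, and set
$$\hat r_a=\frac1m\log\frac{M(W-m\delta_a+m\delta_o)}{M(W)} .\tag{4}$$
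The mass function of $W$ is $P_r(w)\propto M(w)e^{\langle r,w\rangle}$. Therefore
$$\hat r_a=r_a-r_o+\frac1m\log\Lambda_a,\qquad \Lambda_a=\frac{P_r(W-m\delta_a+m\delta_o)}{P_r(W)} .\tag{5}$$

Our measure of coverage is the *relative spectral gap*
$$\lambda(r)=\min_{v\text{ nonconstant}}\frac{v^\top F_rv}{\operatorname{Var}_{\pi^*}(v)} .\tag{6}$$
At $r=0$ it depends only on $L$ and $\pi_{\rm ref}$. For a uniform reference, $\lambda(0)=A\lambda_2(L)/4$.

**Assumption 2.** We have $\beta\le1$, $\delta\le1/8$, and, for a sufficiently small $c_0$,
$$R\le \frac{c_0\,e^{-6B}\beta^2}{\log^2(N/\delta)} .$$

For fixed $B$, this is the condition $\kappa_{\max}\lesssim\beta$ with $A+\log(1/\delta)$ replaced by $\log^2(N/\delta)$. It allows each observed pair to be compared only once.

**Lemma 3 (Directional concentration).** *Under Assumption 2, fix $r\in\Theta$ and any $u\in\mathbb R^A$, and put*
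$$D(u)=\|u\|_*/\sqrt{\lambda(r)}+\sqrt{\bar R}\,|\mathbf 1^\top u| .$$
*With probability at least $1-\delta$,*
$$\|\Lambda-\mathbf 1\|_\infty\le C_0m\sqrt{\bar R\log(A/\delta)},\qquad |\langle u,\Lambda-\mathbf 1\rangle|\le C_0m\sqrt{\log(1/\delta)}\,D(u).$$
*The constant $C_0$ does not change when $c_0$ is decreased.*

**Algorithm 1: Clipped DPO**

**Inputs:** the comparisons, $\pi_{\rm ref}$, $\beta$, $B$, $\delta$.

1. Set $m=\lceil2/\beta\rceil$ and $\tau=2C_0m\sqrt{\bar R\log(A/\delta)}$.
2. Compute $\hat r$ by (4). If a count vanishes, return $\pi_{\rm ref}$.
3. Return the policy (1).

### 4.3 Finite-Sample and Spectral Guarantees

**Theorem 4 (Value gap).** *Under Assumption 2, for every $r\in\Theta$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$J(\pi^*)-J(\hat\pi)\le\frac{C\log(1/\delta)}{\beta\,\lambda(r)}\tag{7}$$
*and*
$$\max_a\Big|\log\frac{\hat\pi(a)}{\pi^*(a)}\Big|\le\frac{Ce^{B}\sqrt{R\log(A/\delta)}}{\beta}.\tag{8}$$

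The algorithm does not need to know $\lambda(r)$. Since $\operatorname{Var}_{\pi^*}(v)\le\frac12\bar R\,v^\top F_rv$, the bound (7) is always $O(e^{2B}R\log(1/\delta)/\beta)$. It can be smaller than this by a factor of order $A$.

Inequality (8) shows that the policy keeps the intended regularization. It sharpens the total variation bound $O(\kappa_{\max}/\beta)$ of rDPO. It also bounds the regularized suboptimality $\beta\,\mathrm{KL}(\hat\pi\|\pi^*)$ by $O(e^{2B}R\log(A/\delta)/\beta)$.

**Spectral characterization.** The eigenvalue in (7) cannot be avoided.

**Theorem 5 (Lower bound).** *Fix any graph satisfying Assumption 2 and any reference policy. For every learner $\tilde\pi$ there is an $r\in\Theta$ with $\lambda(0)/2\le\lambda(r)\le2\lambda(0)$ such that*
$$\mathbb P_r\Big(\operatorname{Gap}(\tilde\pi)>\frac{\log(1/\delta)}{10\,\beta\,\lambda(0)}\Big)>\delta .$$

Call the *minimax gap* of a reward class the infimum of all $x$ for which some learner has $\mathbb P_r(\operatorname{Gap}>x)\le\delta$ throughout the class. By Theorems 4 and 5, the minimax gap of $\{r\in\Theta:\lambda(r)\ge\lambda(0)/2\}$ is $\log(1/\delta)/(\beta\lambda(0))$ up to universal constants.

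Moreover, $\lambda(r)\ge e^{-2B-2B/\beta}\lambda(0)$ on $\Theta$. So the same order holds on all of $\Theta$, with constants depending only on $B$ and $\beta$. In the large-sample limit this dependence disappears, and the constant is exact.

**Theorem 6 (Exact constant).** *Fix any connected design, any reference policy, $\beta>0$ and $\delta\in(0,1/2)$, and let $\lambda(0)$ refer to this design. Let $\mathfrak M_n$ be the minimax gap of $\Theta$ when the design is repeated $n$ times. Then*
$$\lim_{n\to\infty}n\,\mathfrak M_n=\frac{z_\delta^2}{\beta\,\lambda(0)},$$
*where $z_\delta$ is the upper $\delta$-quantile of the standard normal law. The limit is attained by the policy proportional to $\pi_{\rm ref}e^{2\hat r/\beta}$, with $\hat r$ the MLE over $\Theta$. This is DPO at temperature $\beta/2$.*

**Corollary 7 (Sample-complexity scaling).** *Suppose that Assumption 2 holds. Let $\mu$ be a distribution such that $\pi^*\le C^*\mu$ and $v^\top Lv\ge N\operatorname{Var}_\mu(v)$ for all $v$. Then, with probability at least $1-\delta$,*
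$$\operatorname{Gap}(\hat\pi)\le \frac{Ce^{2B}\,C^*\log(1/\delta)}{\beta N}.$$

A balanced complete design satisfies the condition on $L$ with $\mu$ uniform. It has $R\le A/N$, so Assumption 2 asks for about $A/\beta^2$ comparisons. The next result shows that this is necessary up to logarithms.

**Proposition 8 (The resistance condition).** *Take a balanced complete design, a uniform reference and $A\ge C$. Suppose that $R\ge C\beta^2\log A$. For every learner there is an $r\in\Theta$ with $\lambda(r)\ge\lambda(0)/10$ for which the gap is at least $\beta/5$ with probability at least $1/4$.*

Here $\lambda(0)=A/(2R)$. At $R=C\beta^2\log A$ and $\delta=1/8$, the right side of (7) would be $O(\beta\log A/A)$. For large $A$, no learner achieves this.

**Remark 9 (Computation).** The number $M(w)\prod_aw_a!$ is the permanent of the $N\times N$ zero–one matrix that matches comparisons to win slots. It can be approximated to relative error $1/N$ in randomized polynomial time (Jerrum et al., 2004). This changes $\Lambda$ by $O(1/N)$, which is absorbed in the same way as the remainder (15) below.

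## 5 Examples

The table gives the order of the value gap for a uniform reference, with equally many comparisons on each edge. The parameters $B,\beta,\delta$ are fixed, and Assumption 2 is in force. The last column is both an upper bound and a minimax lower bound.

| Graph | $R$ | $\lambda(0)$ | rDPO bound | This paper |
|---|---|---|---|---|
| Complete or star | $A/N$ | $N$ | $A/\sqrt N$ | $1/N$ |
| Square grid | $A\log A/N$ | $N/A$ | $A\sqrt{\log A/N}$ | $A/N$ |
| Path | $A^2/N$ | $N/A^2$ | $A^{3/2}/\sqrt N$ | $A^2/N$ |

On the complete graph, Theorem 6 says that the minimax gap is asymptotic to $2(1-1/A)z_\delta^2/(\beta N)$.

## 6 Conclusion

The high-probability value gap of offline preference optimization is governed by one generalized eigenvalue of the comparison graph. Clipped reweighting makes the gap second order, and count ratios remove the dimension factor. The resulting rate is minimax optimal, and its asymptotic constant is explicit.

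## Limitations

The results are tabular and assume the Bradley–Terry model. Theorem 4 requires $\beta\le1$, and we have not optimized the logarithms or the dependence on $B$ in Assumption 2. The lower bounds are minimax statements, attained near constant rewards, and other rewards can be easier. The counting step takes polynomial time but is impractical for language models. We report no experiments.

## References

Anonymous. n.d. Robust direct preference optimization is effective in offline learning. ACL submission.

A. Bonami. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2).

J. Bretagnolle and C. Huber. 1979. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47.

Y. Chen. 2023. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Z. Chen and V. Y. F. Tan. 2024. On the exponential convergence for offline RLHF with pairwise comparisons. arXiv:2406.12205.

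P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. 2017. Deep reinforcement learning from human preferences. *NeurIPS*.

J. Han, V. Goyal, and W. Ma. 2026. Which pairs to compare for LLM post-training? arXiv:2606.19607.

M. Isaev, T. Iyer, and B. D. McKay. 2020. Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence. arXiv:1908.01309.

M. Jerrum, A. Sinclair, and E. Vigoda. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51(4).

K. Ji, Q. Di, H. Zhao, Q. Zhao, and Q. Gu. 2026. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.

E. H. Kang. 2026. Demystifying the unreasonable effectiveness of greedy alignment methods. arXiv:2604.17207.

R. Rafailov, A. Sharma, E. Mitchell, C. D. Manning, S. Ermon, and C. Finn. 2023. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.

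J. Roy and S. K. Mitra. 1957. Unbiased minimum variance estimation in a class of discrete distributions. *Sankhyā*, 18.

N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright. 2016. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*, 17(58).

A. J. Stam. 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2.

J. A. Tropp. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

M. Uehara and W. Sun. 2021. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226.

Y. Yang and C. Ma. 2026. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

Q. Zhao, K. Ji, H. Zhao, T. Zhang, and Q. Gu. 2025. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051.

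B. Zhu, M. Jordan, and J. Jiao. 2023. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.

## A Theoretical Results

### A.1 Finite-Sample Concentration for Count Ratios

We write $\Lambda_a$, up to a negligible error, as the conditional expectation of an explicit polynomial in the outcomes. The idea is a discrete analogue of expressing the score of a sum through the scores of its terms, as in proofs of Stam's inequality (Stam, 1959). The constructions below serve only the analysis, so they may depend on $r$.

Write $F=F_r$ and $\lambda=\lambda(r)$, and put
$$\ell=\log(N/\delta)\ge2,\qquad k=\lceil10\ell\rceil,\qquad \alpha_0=e^{2B}\sqrt{2\ell}.$$
Since $m\le3/\beta$, Assumption 2 with small $c_0$ gives
$$\alpha_0^2\,\bar R\,m(m+k)\le10^{-3}.\tag{9}$$
We also have $A\le2N$ and $R\ge1/N$, and hence $m\le N$.

For $v\in\mathbb R^A$ let $v^\circ=v-(\mathbf 1^\top v)\delta_o$. Then
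$$\|v^\circ\|_{F^\dagger}\le D(v).\tag{10}$$
Indeed, for any $h$,
$$\langle v^\circ,h\rangle=\langle v,h-(\mathbb E_{\pi^*}h)\mathbf 1\rangle+(\mathbf 1^\top v)(\mathbb E_{\pi^*}h-h_o).$$
The first term is at most $\|v\|_*\|h\|_F/\sqrt\lambda$, by Cauchy–Schwarz and (6). The second is at most $|\mathbf 1^\top v|\sqrt{\bar R}\,\|h\|_F$.

**Splitting the comparisons.** We partition the comparisons into $m$ groups, each made of $k$ batches. Let $H_{g,i}$ be the sum of $p_jq_jx_jx_j^\top$ over batch $i$ of group $g$. There is a partition with
$$H_{g,1}\succeq \frac F{4m},\qquad H_{g,i}\succeq\frac F{4mk}\quad\text{for all }g,i.\tag{11}$$

To see this, assign the comparisons independently, with probability $1/(2m)$ for each first batch and $1/(2m(k-1))$ for each other batch. We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $K$ and their sum has mean $\gamma I$, then its least eigenvalue is below $\gamma/2$ with probability at most $de^{-\gamma/(8K)}$.

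Apply this on $\mathbf 1^\perp$ after conjugating by $F^{\dagger/2}$, with $K=\bar R$. By (9), the probability that (11) fails is at most
$$mkA\,e^{-1/(16mk\bar R)}\le mkA\,e^{-100\ell}<1.$$
Fix a partition satisfying (11).

**Polynomial norms.** The variables $\zeta_j=(y_j-p_j)/\sqrt{p_jq_j}$ are independent and centered, have unit variance, and satisfy $|\zeta_j|\le e^B$. For a multilinear polynomial $P=\sum_Sc_S\prod_{j\in S}\zeta_j$, define
$$\|P\|_{(\alpha)}^2=\sum_Sc_S^2\,\alpha^{2|S|}.$$
This equals $\mathbb E_\alpha P^2$, where under $\mathbb E_\alpha$ the $\zeta_j$ are independent and uniform on $\{\pm\alpha\}$. The norm $\|P\|_{(1)}$ is the true $L^2$ norm. For $p\ge2$,
$$\|P\|_{L^p}\le\|P\|_{(e^B\sqrt p)}.\tag{12}$$
Indeed, $|P|^p$ is convex in each variable, so replacing each $\zeta_j$ by a uniform element of $\{\pm e^B\}$ can only increase its mean. Then (12) follows from Bonami's inequality (Bonami, 1970): for uniform signs $\epsilon_j$,
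$$\Big\|\sum_S c_S\prod_{j\in S}\epsilon_j\Big\|_{L^p}^2\le\sum_S(p-1)^{|S|}c_S^2.$$

**Flow operators.** For a batch with matrix $H$, define a random $A\times A$ matrix $T$ by
$$(Tz)_a=\sum_{j\in\text{batch}}x_j^\top H^\dagger(\delta_a-\delta_o)\,(y_j-p_j)\,(p_jz_{a_j}+q_jz_{a_j'}).$$
Let $v,z$ be vectors of polynomials that use disjoint sets of variables, both outside this batch. Orthogonality of the $\zeta_j$ gives
$$\mathbb E_\alpha\langle v,Tz\rangle^2\le\alpha^2\;\mathbb E_\alpha\|v^\circ\|_{H^\dagger}^2\;\max_a\|z_a\|_{(\alpha)}^2 .\tag{13}$$
From now on $\alpha\le\alpha_0$. Take $v=\delta_a$ in (13) and use (9) and (11). This shows that applying $T$ multiplies $\max_a\|z_a\|_{(\alpha)}$ by at most $1/4$.

Let $T_1,\dots,T_k$ be the operators of group $g$, and set
$$Y^g=\sum_{i=0}^{k-1}T_1\cdots T_i\mathbf 1=\mathbf 1+T_1\tilde Y^g .$$
The vector $\tilde Y^g$ does not involve the first batch, and $\|\tilde Y^g_a\|_{(\alpha)}\le2$. Hence $\mathbb E_\alpha Y_a^g=1$ and $\mathbb E_\alpha(Y_a^g)^2\le1+16m\alpha^2\bar R$.

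Define $\Pi_a^g=Y_a^1\cdots Y_a^g$, with $\Pi^0=\mathbf 1$, and write $\Pi=\Pi^m$. By independence and (9),
$$\mathbb E_\alpha(\Pi_a^g)^2\le2,\qquad \|\Pi_a-1\|_{(\alpha)}^2\le32m^2\alpha^2\bar R .\tag{14}$$

**Lemma 10 (Polynomial representation).** *For every action $a$,*
$$\mathbb E\big|\Lambda_a-\mathbb E[\Pi_a\mid W]\big|\le2mA\,4^{-k}.$$

*Proof.* Consider first one group, with win counts $W_g$. Let $f:\mathbb Z^A\to[-1,1]$, and define the random vector $\mathbf f$ by $\mathbf f_a=f(W_g+\delta_a-\delta_o)$. Let $\mathbb E_j$ average over one outcome $y_j$ of this group. We claim that
$$p_jq_j\,\mathbb E_j[\mathbf f_{a_j}-\mathbf f_{a_j'}]=\mathbb E_j\big[(y_j-p_j)(p_j\mathbf f_{a_j}+q_j\mathbf f_{a_j'})\big].$$
Given the other outcomes, the pair $(\mathbf f_{a_j},\mathbf f_{a_j'})$ has the form $(f_2,f_1)$ if $y_j=1$ and $(f_1,f_0)$ if $y_j=0$. Both sides therefore equal $p_jq_j[p_j(f_2-f_1)+q_j(f_1-f_0)]$.

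Multiply the identity by $x_j^\top H^\dagger(\delta_a-\delta_o)$ and sum over a batch. Since $HH^\dagger(\delta_a-\delta_o)=\delta_a-\delta_o$, the vectors $\mathbf f$ and $\mathbf f_o\mathbf 1+T_i\mathbf f$ have the same average over the outcomes of batch $i$. The product $T_1\cdots T_{i-1}$ does not involve these outcomes, so we can iterate over $i=1,\dots,k$. This gives
$$\mathbb E\,\mathbf f=\mathbb E[Y^g\mathbf f_o]+\mathbb E[T_1\cdots T_k\mathbf f].$$
Each entry of $T_1\cdots T_k$ has $L^2$ norm at most $4^{-k}$. Thus
$$\big|\mathbb Ef(W_g+\delta_a-\delta_o)-\mathbb E[Y_a^gf(W_g)]\big|\le A4^{-k}.$$

Now let $I_g=\mathbb E\big[\Pi_a^g\,f\big(W+(m-g)(\delta_a-\delta_o)\big)\big]$. Condition on all groups other than $g$. The last display and (14) give $|I_{g-1}-I_g|\le2A4^{-k}$, so $|I_0-I_m|\le2mA4^{-k}$.

If $f$ vanishes outside the support of $W$, then $I_0=\mathbb E[\Lambda_af(W)]$ by (5). Also $I_m=\mathbb E[\Pi_af(W)]$. To finish, take $f$ to be the sign of $\Lambda_a-\mathbb E[\Pi_a\mid W]$ on that support. □

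**Proof of Lemma 3: Directional concentration.**

*Proof.* We first bound a second moment. Let $S_g=\langle u,\Pi^g\rangle$, which is a martingale under $\mathbb E_\alpha$, and let $V=\mathbb E_\alpha(S_m-S_0)^2$. With $v_a=u_a\Pi_a^{g-1}$,
$$S_g-S_{g-1}=\langle v,T_1\tilde Y^g\rangle,\qquad \mathbf 1^\top v=S_{g-1}.$$
By (13), (11), (10) and (14),
$$\mathbb E_\alpha(S_g-S_{g-1})^2\le16m\alpha^2\,\mathbb E_\alpha D(v)^2\le32m\alpha^2\Big(\frac{2\|u\|_*^2}\lambda+\bar R\,(S_0^2+V)\Big).$$
Summing over $g$ gives $V\le32m^2\alpha^2(2D(u)^2+\bar RV)$. By (9), the last term can be moved to the left. Hence
$$\|S_m-S_0\|_{(\alpha)}\le12\,m\alpha D(u).$$

Next let $2\le p\le2\ell$. The part of $S_m-S_0$ of degree one is
$$\sum_{g}\ \sum_{j\in\text{batch }(g,1)}(x_j^\top H_{g,1}^\dagger u^\circ)(y_j-p_j).$$
Its variance is at most $4m^2D(u)^2$, and its coefficients are at most $4m\sqrt{\bar R}\,D(u)$ in absolute value. By Bernstein's inequality, its $L^p$ norm is at most $CmD(u)(\sqrt p+p\sqrt{\bar R})$. By (9), $p\bar R\le1$.

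All remaining terms have degree at least two. By (12), their sum has $L^p$ norm at most
$$\Big(\frac{e^B\sqrt p}{\alpha_0}\Big)^2\,12\,m\alpha_0D(u)\le12\,m\sqrt p\,D(u).$$
Therefore $\|\langle u,\Pi-\mathbf 1\rangle\|_{L^p}\le Cm\sqrt p\,D(u)$. The same argument, starting from (14) and $\|\delta_a^\circ\|_{F^\dagger}\le\sqrt{\bar R}$, gives $\|\Pi_a-1\|_{L^p}\le Cm\sqrt{p\bar R}$.

Conditional expectation does not increase $L^p$ norms. Apply Markov's inequality with $p=\log(4/\delta)$ for $u$, and with $p=\log(4A/\delta)$ for each action. This proves both claims for $\mathbb E[\Pi\mid W]$ in place of $\Lambda$, with probability at least $1-\delta/2$.

Finally, Lemma 10 shows that with probability at least $1-\delta/4$,
$$\|\Lambda-\mathbb E[\Pi\mid W]\|_\infty\le8mA^24^{-k}/\delta\le1/N .\tag{15}$$
The first claim absorbs this error because $1/N\le\sqrt{\bar R}$. For the second, note that $\|h\|_F\le\sqrt N$ whenever $\|h\|_\infty\le1$. By (10) and $\bar R\ge1/N$,
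$$\|u\|_1\le\|u^\circ\|_1+|\mathbf 1^\top u|\le2\sqrt N\,D(u).$$
So (15) contributes at most $2D(u)$. □

### A.2 Policy Deviation and Value Bounds

**Proof of Lemma 1: Reduction to one direction.**

*Proof.* In this proof, $\mathbb E$ averages over $a\sim\pi^*$, so $\mathbb E\bar r=0$. Since $m\beta\ge2$, we have $\|\log(\bar\pi/\pi^*)\|_\infty\le\tau$.

Let $\phi=\log(\hat\pi/\pi^*)$. Because $1/\beta+t=m$, there is a scalar $\theta$ such that $\phi_a$ is the projection of
$$t\bar r_a+\theta+\log\Lambda_a$$
onto an interval that contains $[-9\tau,9\tau]$ and lies in $[-11\tau,11\tau]$. This proves the first claim. Note also that $\mathbb Ee^\phi=1$.

*Case 1: $|\theta|\ge5\tau$.* Put $\xi=t\bar r+\theta$.

- If $|\xi_a|\ge3\tau$, then $\phi_a$ has the sign of $\xi_a$ and $|\phi_a|\ge2\tau$. Hence $\xi_a(e^{\phi_a}-1)\ge\tau|\xi_a|$.
- If $|\xi_a|<3\tau$, then $\phi_a=\xi_a+\log\Lambda_a$. The product $\xi_a(e^{\phi_a}-1)$ can be negative only when $|\xi_a|,|\phi_a|\le\tau$, so it is at least $-2\tau^2$.

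Thus $\xi(e^\phi-1)\ge\tau|\xi|-5\tau^2$ for every action. Since $\mathbb E|\xi|\ge|\theta|$,
$$-t\operatorname{Gap}(\hat\pi)=\mathbb E[\xi(e^\phi-1)]\ge\tau|\theta|-5\tau^2\ge0 .$$

*Case 2: $|\theta|<5\tau$.* Let $\mathcal N=\{a:t|\bar r_a|\le3\tau\}$, and set
$$G_1=\mathbb E[\bar r(e^{t\bar r}-1);\mathcal N],\qquad G_2=\mathbb E[|\bar r|;\mathcal N^c].$$
On $\mathcal N$ no clipping occurs, so $e^{\phi-\theta}=e^{t\bar r}\Lambda$. Outside $\mathcal N$, the number $\phi_a-\theta$ has the sign of $\bar r_a$ and absolute value at least $2\tau$. Consequently
$$-e^{-\theta}\operatorname{Gap}(\hat\pi)=\mathbb E[\bar r(e^{\phi-\theta}-1)]\ge G_1+\langle u,\Lambda-\mathbf 1\rangle+\tau G_2 .$$
From $\mathbb E\bar r=0$ we get $\mathbf 1^\top u=G_1-\mathbb E[\bar r;\mathcal N^c]$, so $|\mathbf 1^\top u|\le G_1+G_2$. From $t|\bar r|\le0.03$ on $\mathcal N$ we get $\|u\|_*^2\le2G_1/t$. Condition (3) now yields
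$$-e^{-\theta}\operatorname{Gap}(\hat\pi)\ge\frac{G_1}2-\varepsilon\sqrt{\frac{2G_1}t}\ge-\frac{\varepsilon^2}t .$$
The claim follows from $e^\theta\le e^{0.05}$ and $t\ge m/2$. □

**Proof of Theorem 4 and Corollary 7.**

*Proof.* For small $c_0$, Assumption 2 gives $\tau\le1/100$. Apply Lemma 3 to the deterministic vector (2). On the resulting event $\|\Lambda-\mathbf 1\|_\infty\le\tau/2$, so no count vanishes and $\|\log\Lambda\|_\infty\le\tau$. Condition (3) holds with
$$\varepsilon=C_0m\sqrt{\log(1/\delta)/\lambda(r)} .$$
Lemma 1, together with (5) and $m\le3/\beta$, gives (7) and (8).

For the corollary, $\pi^*\le C^*\mu$ implies $\operatorname{Var}_{\pi^*}(v)\le C^*\operatorname{Var}_\mu(v)$. Hence $\lambda(r)\ge e^{-2B}N/(4C^*)$. □

### A.3 Spectral Lower Bound and the Exact Constant

Let $h$ attain the minimum in (6) at $r=0$, normalized so that $\mathbf 1^\top h=0$ and $h^\top F_0h=1$. Then $\operatorname{Var}_{\pi_{\rm ref}}(h)=1/\lambda(0)$.

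Consider the rewards $r^\pm=\pm\Delta h$, and let $\pi_s\propto\pi_{\rm ref}e^{sh}$. The values of any policy $\pi$ under $r^+$ and $r^-$ sum to zero. Therefore
$$\operatorname{Gap}_+(\pi)+\operatorname{Gap}_-(\pi)=\Delta\int_{-\Delta/\beta}^{\Delta/\beta}\operatorname{Var}_{\pi_s}(h)\,ds .\tag{16}$$

**Proof of Theorem 5: Lower bound.**

*Proof.* Take $\Delta^2=\log(1/\delta)/8$. Since $h^\top Lh=4$, the range of $r^\pm$ is at most $2\Delta\sqrt R\le\beta/10$. So $r^\pm\in\Theta$, and every $\pi_s$ in (16) is within a factor $e^{0.1}$ of $\pi_{\rm ref}$. Also $0.99F_0\preceq F_{r^\pm}\preceq F_0$. It follows that $\lambda(r^\pm)$ is within a factor 2 of $\lambda(0)$.

The right side of (16) is at least $2e^{-0.1}\Delta^2/(\beta\lambda(0))$. This exceeds $2x$, where $x=\log(1/\delta)/(10\beta\lambda(0))$.

Two Bernoulli laws whose logits differ by $d$ have KL divergence at most $d^2/8$. Thus $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2\Delta^2$. The inequality of Bretagnolle and Huber (1979) gives, for every event $\mathcal E$,
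$$\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}\ge\tfrac12\delta^{1/4}>2\delta .$$
Take $\mathcal E=\{\operatorname{Gap}_+(\tilde\pi)>x\}$. On its complement $\operatorname{Gap}_-(\tilde\pi)>x$, so one of the two rewards has the stated property. □

**Proof of Theorem 6: Exact constant.**

*Proof.* The quantities $F_0$, $h$ and $\lambda(0)$ refer to one copy of the design.

*Lower bound.* Fix $0<z<z_\delta$ and take $\Delta=z/\sqrt n$. The sum (16) is asymptotic to $2z^2/(n\beta\lambda(0))$. The log-likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ is
$$2\Delta\sum_j(x_j^\top h)(y_j-\tfrac12),$$
where the sum runs over all copies. Under $\mathbb P_\pm$ it converges in law to $N(\pm2z^2,4z^2)$.

By the Neyman–Pearson lemma, the smallest sum of testing errors tends to $2\,\mathbb P(N(0,1)>z)>2\delta$. As in the previous proof, $\liminf n\mathfrak M_n\ge z^2/(\beta\lambda(0))$. Now let $z\uparrow z_\delta$.

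*Upper bound.* Let $Z=\hat r-r$ be the error of the MLE. Differentiate the softmax along the segment from $r/\beta$ to $2\hat r/\beta$. This gives
$$\beta\operatorname{Gap}=-r^\top\bar\Sigma\,(r+2Z),$$
where $\bar\Sigma$ is the average of $\operatorname{diag}(\pi)-\pi\pi^\top$ along the segment. By compactness, its eigenvalues on $\mathbf 1^\perp$ are bounded above and bounded away from zero. The ellipsoidal bound for the MLE (Shah et al., 2016; Lemma 2 of the rDPO paper) shows that $\sqrt nZ$ is bounded in probability, uniformly over $\Theta$.

Fix $x>z_\delta^2/\lambda(0)$. Suppose that $\mathbb P_{r_n}(n\beta\operatorname{Gap}>x)>\delta$ for infinitely many $n$, with $r_n\in\Theta$. After passing to a subsequence, one of two cases holds.

If $\sqrt n\|r_n\|_2\to\infty$, the quadratic term dominates. The gap is then negative with probability tending to one, which is a contradiction.

Otherwise $\sqrt nr_n\to v$ for some $v$. The MLE then lies in the relative interior of $\Theta$ with probability tending to one. Expanding the score equation and applying the central limit theorem gives $\sqrt nZ\Rightarrow G\sim N(0,F_0^\dagger)$. With $\Sigma=\operatorname{diag}(\pi_{\rm ref})-\pi_{\rm ref}\pi_{\rm ref}^\top$ and $V=v^\top\Sigma v$,
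$$n\beta\operatorname{Gap}\ \Rightarrow\ -V-2v^\top\Sigma G .$$
By Cauchy–Schwarz and (6), $\operatorname{Var}(v^\top\Sigma G)=\|\Sigma v\|_{F_0^\dagger}^2\le V/\lambda(0)$. The upper $\delta$-quantile of the limit is therefore at most
$$-V+2z_\delta\sqrt{V/\lambda(0)}\le z_\delta^2/\lambda(0)<x.$$
The limit is normal or constant, so it is at least $x$ with probability strictly below $\delta$. This is again a contradiction.

Hence $\limsup n\beta\,\mathfrak M_n\le x$ for every $x>z_\delta^2/\lambda(0)$. □

### A.4 Necessity of the Resistance Condition

**Proof of Proposition 8.**

*Proof.* Draw the $r_a$ independently and uniformly from $\{\pm\beta\}$. Centering $r$ changes neither the data nor the gap. Since $R\le1$, the temperature $\beta$ is small, so every centered reward lies in $\Theta$. Also $\pi^*\le e^2\pi_{\rm ref}$ and $F_r\succeq0.9F_0$, which give $\lambda(r)\ge\lambda(0)/10$. Below we compute values without centering.

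Let $U_a$ be the log-likelihood ratio of $r_a=\beta$ against $r_a=-\beta$, given the other rewards. The conditional mean of $r_a$, given the data and the other rewards, is $\beta\tanh(U_a/2)$. Hence any learner satisfies
$$\mathbb EJ(\tilde\pi)\le\frac\beta2\,\mathbb E\max_a|U_a| .$$
Given $r$, each $U_a$ is a sum of $d\le2/R$ independent terms. Each term is bounded by $2\beta$ and has mean at most $\beta^2/2$ in absolute value. The sub-Gaussian maximal inequality gives, for large $C$,
$$\mathbb E\max_a|U_a|\le d\beta^2/2+2\beta\sqrt{2d\log(2A)}\le1/10 .$$
Markov's inequality, applied to $J(\tilde\pi)+\beta\ge0$, shows that $J(\tilde\pi)<\beta/2$ with probability at least $0.3$.

By the law of large numbers, $J(\pi^*)/\beta\to\tanh1>0.76$ in probability as $A\to\infty$. For large $A$, therefore, $J(\pi^*)\ge0.7\beta$ with probability at least $0.95$. So the gap is at least $\beta/5$ with probability at least $1/4$ under the prior, and the same holds for some fixed $r$. □
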